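# ERGODIC CONTROL OF ASYMPTOTICALLY FLAT DEGENERATE DIFFUSIONS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider ergodic control of a possibly degenerate diffusion on $\mathbb R^d$ with Lipschitz data and a compact control set, under the stability condition of Basak, Borkar and Ghosh. We give a short, self-contained proof that an optimal control exists, that the HJB equation has a Lipschitz viscosity solution, and that the constant in every such solution is the optimal cost. The initial law is arbitrary if expected costs are conditioned on the initial data, or if the running cost is bounded. Otherwise we require a finite first moment. The further assertion of those authors, that the Lipschitz solution is unique up to an additive constant, is false. We give a counterexample and prove that a Lipschitz solution is determined by its values on the supports of the optimal occupation measures.

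## 1. INTRODUCTION

Consider a diffusion
$$dX(t)=b(X(t),u(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=X_0,$$
whose drift is steered by a nonanticipative control $u(\cdot)$ and whose diffusion matrix may be singular. The ergodic control problem asks for a control minimizing
$$\limsup_{T\to\infty}\frac1T\,E\int_0^T c(X(t),u(t))\,dt .$$
If $L^v$ is the generator under the constant control $v$, the associated Hamilton-Jacobi-Bellman (HJB) equation is
$$\min_v\,[L^v\phi(x)+c(x,v)]=\rho ,$$
for an unknown function $\phi$ and an unknown constant $\rho$.

Basak, Borkar and Ghosh [4] treated this problem for Lipschitz data and a compact control set, under a condition that draws together any two trajectories having the same control and noise. Their main conclusions are that one control is optimal for all initial laws, that the optimal cost is the value $\rho^*$ of a linear program over occupation measures, and that the HJB equation has a Lipschitz viscosity solution, necessarily with $\rho=\rho^*$. They also characterize optimality by a martingale property. We prove these conclusions under the same assumptions on the data (Theorems 3.1, 4.1 and 4.2).

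Two statements of [4] cannot be proved as printed.

* The uniqueness of $\phi$, asserted in [4, Theorem 4.4], is false (Example 4.1). Theorem 4.3 replaces it.
* The lower bound in [4, Theorem 3.1] can fail when $c$ is unbounded and $E|X_0|=\infty$ (Remark 3.1). We prove it in all other cases, and for every initial law in conditional form.

The proof in [4] relies on Stockbridge's theorem on stationary solutions of controlled martingale problems [15], on the existence and uniqueness theory of the discounted HJB equation, and on existence and limit theorems for optimal relaxed controls. None of these is used here. Our argument has two steps. First, a fixed point for the problem in which the control is changed only at multiples of $1/n$ yields both a solution $(\phi,\rho)$ and a control of cost $\rho$. Second, one smoothing lemma turns any Lipschitz solution into a smooth approximate subsolution. Each lower bound then follows by applying Itô's formula to that function, integrating against a measure, or using it as a test function. The optimal control obtained is a precise feedback control, piecewise constant in time. It is not stationary in general.

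The subject is presented in book form in [1, Section 7.3]. Suresh Kumar and Desai [16, Section 3] summarize that account and observe that it gives uniqueness only of the constant. Cosso, Fuhrman and Pham [6] obtain a Lipschitz solution and uniqueness of the constant by backward stochastic differential equations, under mean square dissipativity.

Our tools are adapted from earlier work. Lemma 2.1 is the Liapunov computation of [3], [4]. Lemma 2.2 combines sup-convolution [11] with Krylov's idea of shifting the coefficients before mollifying [13]. Smooth subsolutions are used for linear programming duality in [9] and [5], and a related regularization on the torus is indicated in [14, Section 4]. Piecewise constant controls are a classical approximation (see [12]), the fixed point modulo constants is as in Fathi [8], and the passage to the limit follows Barles and Souganidis [2]. Nonuniqueness for ergodic equations is familiar from weak KAM theory. Theorem 4.3 is the counterpart of a result that Mitake and Tran [14, Theorem 4.1] proved on the torus by the adjoint method. Our proof perturbs the cost, in the spirit of [10].

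Section 2 contains the assumptions and two lemmas. Section 3 constructs the solution and the optimal control. Section 4 treats arbitrary Lipschitz solutions of the HJB equation.

## 2. NOTATION AND PRELIMINARIES

Fix a compact metric space $V$ and put $U=\mathcal P(V)$. For a function $h(x,v)$ and $u\in U$, write $\bar h(x,u)=\int_V h(x,v)\,u(dv)$. The state equation is
$$dX(t)=\bar b(X(t),u(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=X_0. \tag{2.1}$$
Here $W$ is a $d$-dimensional Wiener process for a filtration $(\mathcal F_t)$, and $X_0$ is $\mathcal F_0$-measurable. An *admissible relaxed control* $u(\cdot)$ is a progressively measurable $U$-valued process, on any such filtered space. It is *precise* if its values are Dirac measures, and *feedback* if it is progressively measurable for the natural filtration of $X$.

A prime denotes transposition, and $|S|^2=\operatorname{tr}(SS')$ for a matrix $S$. The following assumptions, which are those of [4], hold throughout.

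**(A1)** The maps $b:\mathbb R^d\times V\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are continuous, and Lipschitz in $x$ with a constant $\ell_1$ independent of $v$.

**(A2)** The cost $c:\mathbb R^d\times V\to\mathbb R$ is continuous, and Lipschitz in $x$ with a constant $\ell_2$ independent of $v$.

**(A3)** There are a symmetric positive definite $Q$ and $\alpha>0$ with the following property. For $x\ne y$ and $v\in V$, the differences $z=x-y$, $\beta=b(x,v)-b(y,v)$ and $S=\sigma(x)-\sigma(y)$ satisfy
$$2\beta'Qz+\operatorname{tr}(SS'Q)-\frac{|S'Qz|^2}{z'Qz}\le-\alpha|z|^2 .$$

After the change of coordinates $x\mapsto Q^{1/2}x$, which affects only the constants, we may assume that $Q=I$.

Let $a=\sigma\sigma'$, let $\sigma_1,\dots,\sigma_d$ be the columns of $\sigma$, and put
$$L^vf(x)=\tfrac12\operatorname{tr}\big(a(x)D^2f(x)\big)+b(x,v)\cdot Df(x).$$
Minimizing over $U$ or over $V$ gives the same HJB equation,
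$$\min_{v\in V}\,[L^v\phi(x)+c(x,v)]=\rho . \tag{2.2}$$

**Definition 2.1.** A pair $(\phi,\rho)\in C(\mathbb R^d)\times\mathbb R$ is a *viscosity solution* of (2.2) if, for every $f\in C^2(\mathbb R^d)$, the number $\min_v[L^vf(x)+c(x,v)]$ is at least $\rho$ when $\phi-f$ has a local maximum at $x$, and at most $\rho$ when it has a local minimum there.

Let $G$ be the set of Lipschitz functions on $\mathbb R^d$ vanishing at $0$. A *solution* of (2.2) will always mean a viscosity solution in $G\times\mathbb R$.

Besides the basic theory of Lipschitz stochastic differential equations and the compactness criteria of Arzelà-Ascoli and Prokhorov, we use two classical theorems.

* *Schauder's theorem.* A continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.
* *Alexandrov's theorem* [7, Theorem A.2]. A convex function on $\mathbb R^d$ has a second order Taylor expansion at almost every point.

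Write $E_0=E[\,\cdot\mid\mathcal F_0]$. On each event $\{|X_0|\le R\}$, the variable $\sup_{s\le t}|X(s)|$ has moments of all orders. Thus, whatever the initial law, we may take $E_0$ in Itô's formula for functions whose derivatives grow polynomially. The letter $C$ denotes constants depending only on the data and on the solutions of (2.2) under discussion.

**Lemma 2.1.** There are $p\in(1,2)$ and $\kappa>0$, depending only on $b$ and $\sigma$, such that $w(x)=(1+|x|^2)^{p/2}$ satisfies
$$L^vw\le C-\kappa w . \tag{2.3}$$
If $X$ and $Y$ satisfy (2.1) with the same control and the same Wiener process, then for all $t\ge0$
$$E_0|X(t)-Y(t)|\le e^{-\kappa t}|X_0-Y_0|, \tag{2.4}$$
$$E_0\,w(X(t))\le Cw(X_0),\qquad E_0|X(t)|\le C(1+|X_0|). \tag{2.5}$$

**Proof.** Choose $p\in(1,2)$ with $(p-1)\ell_1^2\le\alpha/2$, and let $\kappa=\alpha/4$. For $\delta>0$ put $r=(\delta^2+|z|^2)^{1/2}$ and $w_\delta(z)=r^p$. In the notation of (A3),
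$$\beta\cdot Dw_\delta+\tfrac12\operatorname{tr}(SS'D^2w_\delta)=\frac p2\,r^{p-2}\Big[2\beta\cdot z+|S|^2-(2-p)\frac{|S'z|^2}{r^2}\Big].$$
We have $|S'z|^2\le\ell_1^2|z|^4$ and, for $z\neq0$,
$$\frac{2-p}{r^2}=\frac1{|z|^2}-\frac{p-1}{r^2}-\frac{\delta^2}{r^2|z|^2}.$$
By (A3) the bracket is therefore at most $-\frac\alpha2|z|^2+\ell_1^2\delta^2$, a bound that also holds at $z=0$. Since $r^{p-2}\le\delta^{p-2}$,
$$\beta\cdot Dw_\delta+\tfrac12\operatorname{tr}(SS'D^2w_\delta)\le-p\kappa w_\delta+C\delta^p . \tag{2.6}$$
Apply Itô's formula to $e^{p\kappa t}w_\delta(X(t)-Y(t))$ and let $\delta\to0$. This gives $E_0|X(t)-Y(t)|^p\le e^{-p\kappa t}|X_0-Y_0|^p$, and Jensen's inequality gives (2.4).

For $\delta=1$ and $y=0$, the left side of (2.6) differs from $L^vw(x)$ by at most $Cr^{p-1}$. Indeed, $b(0,\cdot)$ is bounded, $|a(x)-SS'|\le Cr$, $|Dw|\le Cr^{p-1}$ and $|D^2w|\le Cr^{p-2}$. As $r^{p-1}=o(w)$ and $p>1$, (2.3) follows. Itô's formula for $e^{\kappa t}w(X(t))$ and Jensen's inequality now give (2.5). ■

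The next lemma is the source of all our lower bounds. The point is that a sup-convolution at scale $\varepsilon$ remains a subsolution, up to an error $O(\varepsilon)$, even when the coefficients are evaluated a distance $\varepsilon$ away. It can therefore be mollified at that same scale.

**Lemma 2.2.** Let $(\phi,\rho)$ be a solution of (2.2). For $0<\varepsilon<1$ there is $F_\varepsilon\in C^\infty(\mathbb R^d)$, with derivatives of polynomial growth, such that for all $x$ and $v$
$$|F_\varepsilon-(\phi-\varepsilon w)|\le C\varepsilon,\qquad L^vF_\varepsilon+c\ge\rho-C\varepsilon+\kappa\varepsilon w . \tag{2.7}$$

**Proof.** Let $N$ be a Lipschitz constant of $\phi$, and put
$$g(z)=\max_y\Big[\phi(y)-\frac{|y-z|^2}{2\varepsilon}\Big].$$
Then $g$ is $N$-Lipschitz, $0\le g-\phi\le N^2\varepsilon/2$, and each maximizer satisfies $|y-z|\le2N\varepsilon$. The function $g(z)+|z|^2/(2\varepsilon)$ is a supremum of affine functions, hence convex. So for almost every $z$,
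$$g(z+\zeta)=g(z)+q\cdot\zeta+\tfrac12\zeta'H\zeta+o(|\zeta|^2),$$
where $q=Dg(z)$ and $H=H(z)\ge-I/\varepsilon$.

Fix such a $z$ and a maximizer $y$. For all $\xi$ and $\zeta$,
$$\phi(y+\xi)\le g(z+\zeta)+\frac{|y-z+\xi-\zeta|^2}{2\varepsilon},$$
with equality at $\xi=\zeta=0$. Taking $\xi=0$ shows that $q=(y-z)/\varepsilon$. The inequality thus becomes
$$\phi(y+\xi)\le\phi(y)+q\cdot\xi+\tfrac12\big[\zeta'H\zeta+\varepsilon^{-1}|\xi-\zeta|^2\big]+o(|\zeta|^2).$$
For $\delta>0$ let
$$A(\xi)=\min_\zeta\big[\zeta'(H+\delta I)\zeta+\varepsilon^{-1}|\xi-\zeta|^2\big].$$
The bracket is strictly convex in $\zeta$, so the minimizer is linear in $\xi$ and $A$ is a quadratic form. Using this minimizer as $\zeta$, we get $\phi(y+\xi)\le\phi(y)+q\cdot\xi+\frac12A(\xi)$ for small $\xi$. Definition 2.1 gives, for every $v$,
$$\tfrac12\sum_kA(\sigma_k(y))+b(y,v)\cdot q+c(y,v)\ge\rho .$$

Now let $|x-z|\le\varepsilon$, so that $|x-y|\le(2N+1)\varepsilon$. Choosing $\zeta=\sigma_k(x)$ in the definition of $A(\sigma_k(y))$ gives
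$$\sum_kA(\sigma_k(y))\le\operatorname{tr}\big(a(x)(H+\delta I)\big)+\ell_1^2|x-y|^2/\varepsilon .$$
Let $\delta\to0$, and use (A1), (A2) and $|q|\le N$. We obtain
$$\tfrac12\operatorname{tr}(a(x)H(z))+b(x,v)\cdot Dg(z)+c(x,v)\ge\rho-C\varepsilon\qquad\text{if }|x-z|\le\varepsilon. \tag{2.8}$$

Let $\eta$ be a smooth probability density supported in $\{|z|\le\varepsilon\}$, and let $f=g*\eta$. Then $|f-\phi|\le C\varepsilon$, $Df=Dg*\eta$, and each derivative of $f$ is bounded. The second difference quotients of $g$ in a direction $\xi$ are bounded below by $-|\xi|^2/\varepsilon$, so Fatou's lemma gives
$$\xi'D^2f(x)\xi\ge\int\xi'H(z)\xi\;\eta(x-z)\,dz .$$
Use this with $\xi=\sigma_k(x)$, and integrate (2.8) against $\eta(x-z)\,dz$. The result is $L^vf+c\ge\rho-C\varepsilon$. By (2.3), $F_\varepsilon=f-\varepsilon w$ satisfies (2.7). ■

## 3. EXISTENCE RESULTS

Let
$$\Gamma=\Big\{\mu\in\mathcal P(\mathbb R^d\times V):\ \int L^vf(x)\,\mu(dx,dv)=0\ \text{ for all }f\in C_c^\infty(\mathbb R^d)\Big\},$$
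$$\rho^*=\inf_{\mu\in\Gamma}\int c\,d\mu . \tag{3.1}$$
The first lemma shows in particular that these integrals exist.

**Lemma 3.1.** Every $\mu\in\Gamma$ satisfies $\int w\,d\mu<\infty$. If $(\phi,\rho)$ is a solution of (2.2), then:

(i) $\rho\le\rho^*$;

(ii) under any admissible relaxed control, the process
$$M(t)=\phi(X(t))+\int_0^t\big(\bar c(X(s),u(s))-\rho\big)\,ds \tag{3.2}$$
is such that $M(t)1_{\{|X_0|\le R\}}$ is an $(\mathcal F_t)$-submartingale for each $R$.

**Proof.** Let $\mu\in\Gamma$. Suppose that $F$ is smooth, $F(x)\to-\infty$ as $|x|\to\infty$, and $L^vF$ is bounded below. Take a smooth convex $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi'=1$ on $[0,\infty)$. Then $\chi(F+n)$ has compact support, and convexity gives
$$0=\int L^v[\chi(F+n)]\,d\mu\ge\int\chi'(F+n)\,L^vF\,d\mu .$$
By Fatou's lemma, $\int L^vF\,d\mu\le0$.

With $F=-w$, this and (2.3) give $\kappa\int w\,d\mu\le C$. Since $\phi$ and $c$ are $o(w)$ at infinity, (2.7) allows us to take $F=F_\varepsilon$ as well, and gives $\int c\,d\mu\ge\rho-C\varepsilon$. This proves (i).

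By Itô's formula and (2.7),
$$\Big[F_\varepsilon(X(t))+\int_0^t\big(\bar c(X(s),u(s))-\rho+C\varepsilon\big)\,ds\Big]1_{\{|X_0|\le R\}}$$
is a submartingale. As $\varepsilon\to0$ it converges in $L^1$ to $M(t)1_{\{|X_0|\le R\}}$, by (2.5) and (2.7). This proves (ii). ■

We now construct a solution and a control together. Let $v_1,v_2,\dots$ be dense in $V$, and let $V_n=\{v_1,\dots,v_n\}$. Write $X^{x,v}$ for the process started at $x$ under the constant control $v$. For continuous $f$ of polynomial growth, define
$$B_nf(x)=\min_{v\in V_n}E\Big[\int_0^{1/n}c(X^{x,v}(s),v)\,ds+f(X^{x,v}(1/n))\Big].$$
Put $K=\ell_2/\kappa$, and let $G_K$ consist of the $K$-Lipschitz functions in $G$. Since $w$ grows superlinearly, the Arzelà-Ascoli theorem shows that the convex set $G_K$ is compact for the norm $\|f\|=\sup|f|/w$.

**Lemma 3.2.** For each $n$ there are $\phi_n\in G_K$ and $\rho_n\in\mathbb R$ with
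$$B_n\phi_n=\phi_n+\rho_n/n. \tag{3.3}$$

**Proof.** If $f\in G_K$, then by (2.4) the Lipschitz constant of $B_nf$ is at most
$$\ell_2\int_0^{1/n}e^{-\kappa s}\,ds+Ke^{-\kappa/n}=K .$$
By (2.5), $\|B_nf-B_ng\|\le C\|f-g\|$. Apply Schauder's theorem to the map $f\mapsto B_nf-B_nf(0)$ on $G_K$. ■

By *rule $n$* we mean the following precise feedback. At each time $j/n$, choose the first $v\in V_n$ attaining the minimum in $B_n\phi_n(X(j/n))$, and hold it until time $(j+1)/n$. Equation (2.1) is then solved one interval at a time.

Suppose that rule $n$ is used on $[k-1,k)$, where $k$ is a positive integer. Applying the Markov property and (3.3) on each of the $n$ subintervals, and adding, gives
$$E_0\Big[\int_{k-1}^k\bar c(X(t),u(t))\,dt+\phi_n(X(k))-\phi_n(X(k-1))\Big]=\rho_n . \tag{3.4}$$
With $k=1$ and $X_0=0$, this and (2.5) show that $(\rho_n)$ is bounded. We can therefore fix $n_1<n_2<\cdots$ and $(\phi,\rho)\in G_K\times\mathbb R$ such that
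$$\|\phi_{n_k}-\phi\|\to0,\qquad\rho_{n_k}\to\rho . \tag{3.5}$$

**Lemma 3.3.** The pair $(\phi,\rho)$ in (3.5) is a solution of (2.2).

**Proof.** Let $f\in C^2$, and let $\phi-f$ have a local maximum at $x$. For $\delta>0$, let $h(y)$ be the second order Taylor polynomial of $f$ at $x$, plus $\delta|y-x|^2+\Lambda|y-x|^4$. Since $\phi$ is Lipschitz, $\phi-h$ has a strict global maximum at $x$ when $\Lambda$ is large. Along $n=n_k$, the functions $\phi_n-h$ then have global maxima at points $x_n\to x$.

The operator $B_n$ preserves order and commutes with the addition of constants. Hence (3.3) and Itô's formula give
$$\rho_n\le n\,(B_nh-h)(x_n)=\min_{v\in V_n}\;nE\int_0^{1/n}\big[L^vh+c(\cdot,v)\big](X^{x_n,v}(s))\,ds .$$
Now $X^{x_n,v}(s)\to x$ in $L^m$ for every finite $m$, uniformly in $v$ and $s\le1/n$. The function $L^vh+c$ is jointly continuous and grows polynomially, and the sets $V_n$ increase to a dense subset of $V$. Passing to the limit,
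$$\rho\le\min_{v\in V}[L^vh(x)+c(x,v)]=\min_{v\in V}[L^vf(x)+c(x,v)]+\delta\operatorname{tr}a(x).$$
Let $\delta\to0$. At a local minimum, subtract the two added terms instead, and all the inequalities are reversed. ■

Let $u^*(\cdot)$ be the control that **uses rule $n_k$ during $[k-1,k)$**, for $k=1,2,\dots$. It is a precise feedback control, and its definition does not involve the initial law. For any control, put
$$J_T=\frac1T\int_0^T\bar c(X(t),u(t))\,dt .$$

**Theorem 3.1.** Assume (A1)–(A3). The infimum in (3.1) is attained, and (2.2) has a solution with $\rho=\rho^*$. For every initial law, almost surely,
$$\liminf_{T\to\infty}E_0J_T\ge\rho^*\quad\text{under any admissible relaxed control}, \tag{3.6}$$
$$\lim_{T\to\infty}E_0J_T=\rho^*\quad\text{under }u^*(\cdot). \tag{3.7}$$
If $E|X_0|<\infty$, or if $c$ is bounded, both statements hold with $E$ in place of $E_0$. In particular, $u^*(\cdot)$ is then optimal.

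**Proof.** Take $(\phi,\rho)$ from (3.5). Under $u^*(\cdot)$, (3.4) and (2.5) give
$$\Big|E_0\Big[\int_{k-1}^k\bar c\,dt+\phi(X(k))-\phi(X(k-1))\Big]-\rho\Big|\le|\rho_{n_k}-\rho|+C\|\phi_{n_k}-\phi\|\,w(X_0),$$
and the right side tends to $0$. Sum over $k\le T$ and divide by $T$. The terms in $\phi$ telescope. By (2.5), the two end terms and the leftover interval $[\lfloor T\rfloor,T]$ contribute at most $C(1+|X_0|)/T$. Thus $E_0J_T\to\rho$.

Next take $X_0=0$, still under $u^*(\cdot)$, and define probability measures $\mu_T$ on $\mathbb R^d\times V$ by
$$\int h\,d\mu_T=\frac1T\,E\int_0^T\bar h(X(t),u^*(t))\,dt .$$
By (2.5), $\int w\,d\mu_T\le C$. So $\mu_T$ has a weak limit point $\mu^*$ as $T\to\infty$, and $\int c\,d\mu^*=\rho$ because $c=o(w)$. For $f\in C_c^\infty$,
$$\int L^vf\,d\mu_T=\frac{Ef(X(T))-f(0)}{T}\to0 ,$$
so $\mu^*\in\Gamma$. Hence $\rho\ge\rho^*$. Lemmas 3.3 and 3.1(i) give $\rho\le\rho^*$. This proves the first assertion and (3.7).

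Under an arbitrary control, Lemma 3.1(ii) gives $E_0M(T)\ge\phi(X_0)$. By (2.5),
$$E_0J_T\ge\rho^*-C(1+|X_0|)/T,$$
which proves (3.6).

Finally, $|E_0J_T|$ is bounded by $C(1+|X_0|)$ and also by $\sup|c|$. If either bound is integrable, Fatou's lemma and dominated convergence allow us to take expectations in (3.6) and (3.7). ■

**Remark 3.1.** The statement with $E$ needs some integrability. For $d=1$, $b=-x$, $\sigma=0$ and $c=x$, we have $\rho^*=0$ and $J_T=X_0(1-e^{-T})/T$. If $X_0\le0$ has infinite mean, then $EJ_T=-\infty$ for every $T$.

**Remark 3.2.** The control used in [4] comes from a stationary pair $(X^\circ,u^\circ)$ whose one-time marginal minimizes (3.1). We do not need the existence of such a pair, but its optimality follows at once. For the pair itself, $EJ_T=\rho^*$. If the same control and noise are run from another initial condition $X_0$, then by (2.4) $E_0J_T$ changes by at most $K|X_0-X^\circ(0)|/T$. So $EJ_T\to\rho^*$ whenever $E|X_0|<\infty$ or $c$ is bounded.

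## 4. HAMILTON-JACOBI-BELLMAN EQUATION

We turn from the solution just constructed to arbitrary solutions.

**Theorem 4.1.** Assume (A1)–(A3). Equation (2.2) has a viscosity solution in $G\times\mathbb R$, and every such solution has constant $\rho^*$.

**Proof.** Theorem 3.1 supplies a solution $(\phi,\rho^*)$. Let $F_\varepsilon$ be given for it by Lemma 2.2, and let $(\psi,\rho)$ be any solution. The function $\psi-F_\varepsilon$ tends to $+\infty$ at infinity, so it has a minimum. At that point, Definition 2.1 and (2.7) give
$$\rho\ge\min_v[L^vF_\varepsilon+c]\ge\rho^*-C\varepsilon .$$
Thus $\rho\ge\rho^*$. The reverse inequality is Lemma 3.1(i). ■

**Theorem 4.2.** Assume (A1)–(A3). Let $(\phi,\rho^*)$ be a solution of (2.2), let $u(\cdot)$ be an admissible relaxed control, and define $M$ by (3.2).

(i) If $E|X_0|<\infty$, then $M$ is an $(\mathcal F_t)$-submartingale.

(ii) If $E|X_0|<\infty$ and $M$ is a martingale, then $u(\cdot)$ is optimal.

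(iii) If $(X(\cdot),u(\cdot))$ is stationary and $u(\cdot)$ is optimal, then $M$ is a martingale.

For feedback controls the same statements hold in the natural filtration of $X$.

**Proof.** (i) By (2.5), $M(t)$ is integrable. Let $R\to\infty$ in Lemma 3.1(ii).

(ii) We have $EJ_T=\rho^*+E[\phi(X_0)-\phi(X(T))]/T$, which tends to $\rho^*$ by (2.5). Apply Theorem 3.1.

(iii) Define $\mu$ by $\int h\,d\mu=E\bar h(X(t),u(t))$. Itô's formula and stationarity show that $\mu\in\Gamma$, so $E|X_0|<\infty$ by Lemma 3.1. Optimality means that $\int c\,d\mu=\rho^*$. The submartingale $M$ therefore has constant mean, and so is a martingale.

For a feedback control, $M$ is adapted to the natural filtration of $X$. Parts (i) and (iii) pass to that filtration by the tower property, and the proof of (ii) is unchanged. ■

The constant is unique, but the function need not be.

**Example 4.1.** Take
$$d=1,\qquad V=[-1,1],\qquad b(x,v)=v-x,\qquad\sigma=0,\qquad c(x,v)=|v-x| .$$
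Then (A1)–(A3) hold with $Q=1$ and $\alpha=2$, and (2.2) reads
$$\min_{|v|\le1}\big[(v-x)\phi'(x)+|v-x|\big]=\rho .$$
Let $\phi$ be any $C^2$ function with $\phi(0)=0$, $|\phi'|\le1$, and $\phi'(x)=\operatorname{sgn}x$ for $|x|\ge1$. The bracket is nonnegative. It vanishes at $v=x$ if $|x|\le1$, and for every $v$ if $|x|\ge1$. Hence $(\phi,0)$ is a classical solution, and so a viscosity solution, in $G\times\mathbb R$.

There are infinitely many such $\phi$. For instance, on $[-1,1]$ one may take $\phi'(x)=\sin^m(\pi x/2)$ for any odd positive integer $m$. For an example with nonzero noise, add a second coordinate $dX_2=-X_2\,dt+dW_2$ and keep the same cost and the same functions $\phi$.

This contradicts [4, Theorem 4.4]. In the proof given there, the mean hitting time bound (4.15a) is derived for one stationary optimal control and then used for other controls. In the example, a constant control keeps any point of $[-1,1]$ at rest forever at no cost, so the hitting time can be infinite.

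To state what is true, let $\Gamma^*$ be the set of minimizers in (3.1). For $\mu\in\Gamma^*$, let $Z(\mu)$ be the support of its marginal on $\mathbb R^d$.

**Theorem 4.3.** Assume (A1)–(A3), and let $(\phi,\rho^*)$ and $(\psi,\rho^*)$ be solutions of (2.2). There is $\mu\in\Gamma^*$ such that
$$\sup_{\mathbb R^d}(\phi-\psi)=\int(\phi-\psi)\,d\mu . \tag{4.1}$$
Consequently, two solutions that agree on $\bigcup_{\mu\in\Gamma^*}Z(\mu)$ are equal. If $Z(\mu)\cap Z(\nu)\ne\emptyset$ for all $\mu,\nu\in\Gamma^*$, and in particular if (3.1) has only one minimizer, then (2.2) has exactly one viscosity solution in $G\times\mathbb R$.

**Proof.** Put $\theta=\phi-\psi$. The cost $c-\theta$ satisfies (A2). For this cost, Theorem 3.1 gives a solution $(\tilde\phi,\tilde\rho)$ of the HJB equation and a measure $\mu\in\Gamma$ with $\tilde\rho=\int(c-\theta)\,d\mu$.

Let $0<\delta<1$ and $\varepsilon=\delta^{3/2}$. Apply Lemma 2.2 to $\phi$ and to $\tilde\phi$, each with its own cost, and put $F=(1-\delta)F_\varepsilon+\delta\tilde F_\varepsilon$. Then $|F-\phi|\le C\delta w$ and
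$$L^vF+c\ge(1-\delta)\rho^*+\delta(\tilde\rho+\theta)-C\varepsilon+\kappa\varepsilon w .$$
By (2.7), $\psi-F$ attains its minimum at some point $y$. There $\min_v[L^vF+c]\le\rho^*$, and therefore
$$\theta(y)+\kappa\sqrt\delta\,w(y)\le\rho^*-\tilde\rho+C\sqrt\delta .$$
For small $\delta$ we have $C\delta\le\kappa\sqrt\delta$, so for every $x$
$$F(x)-\psi(x)\le F(y)-\psi(y)\le\theta(y)+C\delta\,w(y)\le\rho^*-\tilde\rho+C\sqrt\delta .$$
Letting $\delta\to0$ with $x$ fixed gives $\theta(x)\le\rho^*-\tilde\rho$. Hence
$$\sup\theta\le\Big(\rho^*-\int c\,d\mu\Big)+\int\theta\,d\mu\le\int\theta\,d\mu\le\sup\theta .$$
Equality holds throughout, so $\mu\in\Gamma^*$ and (4.1) holds.

By continuity, $\theta=\sup\theta$ on $Z(\mu)$. Exchanging $\phi$ and $\psi$, we also have $\theta=\inf\theta$ on $Z(\nu)$ for some $\nu\in\Gamma^*$. If $\theta$ vanishes on both sets, then $\theta\equiv0$. If the two sets meet, then $\theta$ is constant, and $\theta(0)=0$. ■
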